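# When to close the books: target semi-variance in semi-Markov control with deferred reviews

Claude

*Autonomous unpublished manuscript*

**Abstract:** Target semi-variance charges a controller the square of any shortfall below a target, once per transition. We ask what happens if the controller decides when the shortfall is assessed, subject to a deadline of $K$ time units between reviews. We consider finite semi-Markov processes in which every stationary policy is irreducible and the least asymptotic variance $\sigma^2$ of an average-optimal policy is positive. Let the target equal the optimal average reward and let the penalty weight be $\theta$. With reviews on a fixed calendar, the optimal loss tends to $\theta\sigma^2/2$ as $K\to\infty$. With freely chosen review dates, it is asymptotic to $\lambda\sigma\sqrt{\pi/(8K)}$, where $\lambda>0$ is the least cost per unit of building a large surplus. We obtain the full scaling law for targets approaching the optimal average from above, and we compute $\lambda$ for uncontrolled independent rewards.

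**Keywords:** target semi-variance, semi-Markov control, review period, optimal stopping, ladder heights.

## 1. INTRODUCTION

Risk in Markov decision processes (MDPs) has been modeled by variance [2], exponential utility [3], semi-variance about the mean [4] and other deviation measures [5]. Gosavi [1] proposed *target semi-variance* for MDPs and semi-MDPs (SMDPs). A transition that takes time $t$ and earns $r$ is charged $\theta\{\tau t-r\}_+^2$, where $\tau$ is a target per unit time. The charge can be absorbed into the reward, so dynamic programming applies.

This definition ties the dates of assessment to the transitions of the model. In an SMDP, however, several consecutive transitions can be regarded as one, and a manager often has some say in when the books are closed. How much of the penalty can be removed by choosing these dates?

For variance, the answer in the simplest case is none. If rewards are independent and the target is their mean rate, Wald's identity gives the same long-run squared deviation under every closing rule with a deadline. We show that semi-variance behaves very differently.

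The contributions are as follows. Let $\rho^*$ be the optimal average reward and $\delta=\tau-\rho^*\ge0$. Let $\sigma^2$ be the least asymptotic variance among average-optimal policies, and let $Z$ be standard normal. We assume that all stationary policies are irreducible and that $\sigma>0$.

(i) On a fixed calendar with period $K$, the optimal loss tends to $\theta\sigma^2\,\mathsf E\{b+Z\}_+^2$ when $\delta\sqrt K/\sigma\to b<\infty$ (Theorem 1). Only the variance survives in this limit.

(ii) Our main result concerns free closing with deadline $K$. As $K\to\infty$ and $\delta\to0$, at any relative speed, the optimal loss is asymptotic to

$$\frac{\lambda\sigma}{\sqrt K}\,\Psi\!\left(\frac{\delta\sqrt K}{\sigma}\right),\qquad \Psi(b)=\frac{b}{1-2\,\mathsf E\{Z-b\}_+^2},\qquad \Psi(0)=\sqrt{\pi/8}$$

(Theorem 2). The optimum is taken over all history-dependent choices of actions and review dates. The model enters only through $\sigma$ and a price $\lambda$, and these may be attained by different policies.

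(iii) For uncontrolled independent rewards, $\lambda=\theta\,\mathsf EH^2/\mathsf EH$, where $H$ is the descending ladder height of the surplus (Theorem 3).

We know of no earlier treatment of this question. Recent downside and volatility criteria [4, 6, 7] take the dates at which rewards are measured as given. Window objectives [8] require a threshold to be met within a bounded time, but do not price shortfalls. In finance, it is known that the evaluation period affects loss-averse choices [9] and that performance measures can be manipulated [10]. The rule "realize losses, defer gains," which appears below, is familiar from tax timing [11].

Several of our tools are borrowed. Minimizing variance among average-optimal policies goes back to Mandl [12]. Theorem 1 is what the central limit theorem under variance uncertainty [13] would suggest, and we include it as a benchmark. We use perturbed test functions [14], and we estimate survival times through their Brownian analogues, as in [15]. The use of ladder variables in optimal stopping follows [16]. The constant $\mathsf EH^2/(2\,\mathsf EH)$ is the overshoot correction of [17].

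Section 2 defines the problem. Sections 3 and 4 treat the fixed calendar and free closing. Section 5 gives examples, and Section 6 concludes. Two technical lemmas are in the Appendix.

## 2. SEMI-VARIANCE OVER REVIEW PERIODS

The state and action sets are finite. Action $a$ in state $i$ leads to $j$ with probability $p(i,a,j)$, earns $r(i,a,j)$ and takes time $t(i,a,j)>0$. We write $\bar t$ for the mean time of a transition. The weight $\theta>0$ is fixed.

**Assumption A1:** Every deterministic stationary policy has an irreducible chain.

**Definition 1.** The *books* hold a surplus $s$ and an age, both initially zero. Each transition adds $r-\tau t$ to the surplus and $t$ to the age. *Closing* the books incurs the charge $\theta\{-s\}_+^2$ and resets both to zero.

- Under *free closing*, the books may be closed after any transition, and must be closed when the age is at least $K$.
- Under a *fixed calendar*, they are closed exactly when the age is at least $K$.

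A policy $\pi$ selects actions and closings. It may randomize and use the whole history. With $T_n$ the duration of the first $n$ transitions, its score is

$$\phi(\pi)=\liminf_{n\to\infty}\frac{\mathsf E[\text{rewards minus charges in the first $n$ transitions}]}{\mathsf E\,T_n}.$$

**Definition 2.** The optimal loss is $\rho^*-\sup_\pi\phi(\pi)$. It is denoted by $\ell_K(\tau)$ under free closing and by $\ell_K^{\rm fix}(\tau)$ under a fixed calendar.

For $K\le\min t$, both problems reduce to that of [1].

Under A1, the average-reward optimality equation has a solution [18, Ch. 11]:

$$h(i)=\max_a\sum_jp(i,a,j)\,[r(i,a,j)-\rho^*t(i,a,j)+h(j)].$$

Let $\Delta(i,a)\ge0$ be the amount by which action $a$ falls short of this maximum. Then

$$m(i,a,j)=r(i,a,j)-\rho^*t(i,a,j)+h(j)-h(i)+\Delta(i,a)$$

has mean zero given $(i,a)$. The optimality equation for the actions with $\Delta=0$ and the cost $m^2$ provides a number $\sigma^2$ and a vector $g$ with

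$$g(i)=\min_{a:\,\Delta(i,a)=0}\ \sum_jp(i,a,j)\,[m(i,a,j)^2-\sigma^2t(i,a,j)+g(j)].$$

Let $\nu$ be a stationary policy attaining this minimum.

**Assumption A2:** $\sigma>0$.

The *cost* of a transition is $\Delta(i,a)$ plus any charge that follows it. Let $C_n$ be the cost of the first $n$ transitions. Summing the definition of $m$ gives

$$\rho^*-\phi(\pi)=\limsup_{n\to\infty}\ \mathsf E\,C_n/\mathsf E\,T_n. \tag{1}$$

Suppose a run splits into cycles of bounded length, each with conditional expected cost at most $x$ and conditional expected duration at least $y$. Then (1) is at most $x/y$. The same holds with all inequalities reversed.

Except in the remark after Theorem 1, we take $\delta=\tau-\rho^*\in[0,1]$, and we write $b_K=\delta\sqrt K/\sigma$. Let $c$ bound $|r-\tau t|$ for all such $\tau$, and normalize $\min_ih(i)=c$. Put $X=s+h(i)$, so that $X\ge0$ whenever $s\ge-c$. A transition changes $X$ by $D=m-\Delta-\delta t$. Conditionally on the past and the action,

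$$\mathsf E D=-\Delta-\delta\bar t,\qquad R:=\mathsf E[D^2-\sigma^2t+g(j)-g(i)]\ \ge\ -C(\Delta+\delta), \tag{2}$$

and $|R|\le C\delta$ if $a=\nu(i)$. Here we used that the finitely many nonzero values of $\Delta$ are bounded away from zero.

*A note on constants.* $C$ depends only on the SMDP and $\theta$. $C'$ may also depend on the parameters $b$, $B$ and $\varepsilon$ introduced below. $C_K$ may depend on $K$ as well. None depends on $n$ or on the policy, and each may change from line to line.

## 3. A FIXED CALENDAR

**Theorem 1:** Assume A1 and A2. If $K\to\infty$, $\delta\ge0$ and $b_K\to b<\infty$, then

$$\ell_K^{\rm fix}(\rho^*+\delta)\to\theta\sigma^2\,\mathsf E\{b+Z\}_+^2.$$

In particular, $\ell^{\rm fix}_K(\rho^*)\to\theta\sigma^2/2$.

**Proof:** Fix $\varepsilon\in(0,1/2)$ with $\theta\varepsilon\le1$, and let

$$\Lambda(x,w)=\mathsf E\{b_Kw-x+\sqrt w\,Z\}_+^2.$$

This function is convex and decreasing in $x$, and $\frac12\Lambda_{xx}-b_K\Lambda_x-\Lambda_w=0$. Its derivatives of orders two and three are bounded on $\mathbb R\times[\varepsilon,2]$, uniformly in large $K$.

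Let $\Omega$ be the function of Lemma 2 in the Appendix, with $f=\sigma^2\Lambda$, $w_0=1+2\varepsilon$ and the age as clock. Its increment in one transition satisfies

$$\mathsf E\,d\Omega=\sigma\sqrt K\,|\Lambda_x|\,\Delta+\tfrac12\Lambda_{xx}R+O(K^{-1/2}).$$

Under $\nu$, this is $O(K^{-1/2})$.

For a general action, note that $\Lambda_{xx}\to0$ as $x\to\infty$, uniformly in $w\in[\varepsilon,2]$. Also, $|\Lambda_x|$ is bounded away from zero on each half-line $x\le x_0$. Hence (2) gives $\mathsf E\,d\Omega\ge-\varepsilon\Delta-O(K^{-1/2})$ for large $K$.

A period contains $O(K)$ transitions and lasts $K+O(1)$. At its start,

$$\Omega=K\sigma^2\big(\mathsf E\{b(1+2\varepsilon)+\sqrt{1+2\varepsilon}\,Z\}_+^2+o(1)\big).$$

At its end, $w\in[\varepsilon,2\varepsilon]$. In that range

$$\{-x\}_+^2\le\Lambda(x,w)\le(1+\sqrt\varepsilon)\{-x\}_+^2+C_b\sqrt\varepsilon,$$

where $C_b$ depends only on $b$. Since $0\le X-s\le C$, at the end of the period we have

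$$(1-\sqrt\varepsilon)\{-s\}_+^2-C'\ \le\ \Omega\ \le\ (1+\sqrt\varepsilon)\{-s\}_+^2+C_b\sigma^2\sqrt\varepsilon\,K+C'.$$

Sum the increments over a period. Under $\nu$, the expected cost is at most $(\theta\Omega_{\rm start}+O(\sqrt K))/(1-\sqrt\varepsilon)$. Under any policy, it is at least $(\theta\Omega_{\rm start}-\theta C_b\sigma^2\sqrt\varepsilon K-O(\sqrt K))/(1+\sqrt\varepsilon)$. Divide by $K$, let $K\to\infty$, and then let $\varepsilon\to0$. □

*Remark.* For a fixed target $\tau<\rho^*$, both losses are exponentially small in $K$. Indeed, under $\nu$ and a fixed calendar, the closing surplus is at least $\sum m+(\rho^*-\tau)K-C$. By Azuma's inequality a deficit is exponentially unlikely, and its size is $O(K)$.

## 4. FREE CLOSING

**The price of a cushion:** An open surplus absorbs later shortfalls, so it is worth paying for. The following problem measures its price.

**Definition 3.** Set $\tau=\rho^*$, remove the deadline, and start in state $i$ with empty books. Stop at the first transition after which $s\ge B$. A policy is *admissible* if it stops almost surely and keeps $s$ above some constant. Let $J_B(i)$ be the infimum of the expected total cost over admissible policies, and let $J_B=\min_iJ_B(i)$.

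The *default policy* uses $\nu$ and closes whenever $s<0$. Let $d$ be the largest shortfall $\rho^*t-r$ in one transition under $\nu$.

**Lemma 1:** Assume A1 and A2, and let $B$ be large.

(a) In Definition 3, the default policy started from any surplus in $[0,B)$ is admissible and has expected cost at most $\theta d(B+C)$. Moreover, $J_B(i)\le J_B+C$ for every $i$.

(b) Let $U=(B+\max h-X)^2+g(i)$, and let $\delta\ge0$ be sufficiently small. Consider a transition starting from $s<B$, together with the next closing decision if the surplus is still below $B$. Then

$$\mathsf E\,dU\ \ge\ \tfrac12\sigma^2\bar t-C'\,\mathsf E[\text{cost}].$$

(c) $J_B>0$.

**Proof:** (a). Under the default policy, $0\le X\le B+C$, and closing raises $X$. By (2), each transition raises $X^2+g(i)$ by $\sigma^2\bar t$ in expectation. The expected duration is therefore finite.

Let $I$ be the sum of the deficits closed so far. Then $X-I$ is a martingale with bounded increments, so $\mathsf EI\le B+C$ at the end. Each deficit is at most $d$, so the cost is at most $\theta dI$.

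For the last claim, use $\nu$ and close after every transition until a state attaining $J_B$ is reached. By A1, this has expected cost at most $C$.

(b). Put $Y=B+\max h-X$, which is positive when $s<B$. Since $\mathsf ED\le0$, the transition raises $U$ in expectation by at least $\sigma^2\bar t-C(\Delta+\delta)$.

Closing sets $Y$ to $Y_0=B+\max h-h(j)$. If $0\le s<B$, this does not lower $U$. If $s=-y<0$, it lowers $U$ by

$$y^2+2yY_0\le\eta+(1+Y_0^2/\eta)\,y^2$$

for any $\eta>0$. Take $\eta=\sigma^2\min t/4$, and let $\delta$ be so small that $C\delta\le\eta$.

(c). Under an admissible policy, $U$ is bounded, and $U$ plus $C'$ times the accumulated cost is a submartingale. Initially $U\ge B^2-C$, and at the end $U\le C$. Hence $C'J_B\ge B^2-C$. □

**Theorem 2:** Assume A1 and A2.

(a) The limit $\lambda=\lim_{B\to\infty}J_B/B$ exists, and $0<\lambda\le\theta d$. For large $B$, $|J_B-\lambda B|\le C$.

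(b) If $K\to\infty$ and $\delta\to0$ with $\delta\ge0$, then

$$\ell_K(\rho^*+\delta)=(1+o(1))\,\frac{\lambda\sigma}{\sqrt K}\,\Psi(b_K).$$

In particular, $\ell_K(\rho^*)\sim\lambda\sigma\sqrt{\pi/(8K)}$. If $\delta\sqrt K\to\infty$, then $\ell_K(\rho^*+\delta)\sim\lambda\delta$.

**Proof:** By passing to subsequences, we may assume $b_K\to b\in[0,\infty]$. Until the last part of the proof, let $b<\infty$. Fix a large $B$ and a small $\varepsilon>0$. Let $\Gamma$ and $\gamma$ be as in Lemma 3 of the Appendix, so that $\gamma(1)=1/\Psi(b)$.

Let $\Omega$ be the function of Lemma 2 with $f=\Gamma$. We have $\Gamma_x\ge0$ and $\Gamma_{xx}\le0$, and both are bounded. Thus Lemmas 2 and 3 and (2) give, for a transition starting from $s>0$,

$$\mathsf E\,d\Omega\le-(1-o(1))\,\bar t+C'\Delta\quad\text{for every action}, \tag{3}$$

$$\mathsf E\,d\Omega=-(1+o(1))\,\bar t\quad\text{under }\nu. \tag{4}$$

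The $o(1)$ terms are uniform as long as the second argument of $\Gamma$ stays in $[\varepsilon/2,2]$.

*Lower bound.* Take any policy and split its run into alternating stages.

- A *building* stage lasts until a transition brings the surplus to $B$ or more. The run starts with such a stage.
- A *coasting* stage follows. It ends when the books are closed or a transition brings the surplus to zero or less. In the latter case the next closing decision belongs to this stage. A coasting stage may contain no transitions.

Every building stage thus starts with $s\le0$. Among the first $n$ transitions, let $N_n$ be the number of building stages begun. Let $T_n^{\rm b}$ and $T_n^{\rm c}$ be the times spent building and coasting. The deadline ensures $|s|\le C_K$ throughout.

We first show that

$$\mathsf E\,C_n\ge J_B\,\mathsf E N_n-C_K. \tag{5}$$

Condition on the history at the start of a building stage. Define a policy for Definition 3 that copies the actions and closings of that stage. If it has not stopped by transition $n$ of the original run, it switches to the default policy. This policy is admissible.

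Its surplus starts at zero and grows by $r-\rho^*t\ge r-\tau t$. While it is copying, its surplus is therefore at least the true one. So it stops no later than the stage ends, and its costs are no larger. A switch adds at most $C_K$ to its expected cost, and can occur only in the one stage running at transition $n$. Since its expected cost is at least $J_B$, summing over stages gives (5).

Next, sum Lemma 1(b) over the building stages. The net increase of $U$ is at most $C$ in a completed stage and at most $C_K$ in an unfinished one. Hence

$$\mathsf E\,T_n^{\rm b}\le C'(\mathsf E\,C_n+\mathsf EN_n)+C_K. \tag{6}$$

In a coasting stage, take $w_0=1+2\varepsilon$, and let the clock measure time since the stage began. The clock never exceeds $K+\max t$, so (3) applies. We always have $\Omega\ge-C'$. At the start of the stage $X\le B+C$, so concavity of $\Gamma$ gives

$$\Omega\le(B+C)\,\gamma(1+2\varepsilon)\sqrt K/\sigma+C'.$$

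Summing (3) over the coasting stages yields

$$(1-o(1))\,\mathsf E\,T_n^{\rm c}\le\Big[(B+C)\,\gamma(1+2\varepsilon)\frac{\sqrt K}{\sigma}+C'\Big]\mathsf EN_n+C'\,\mathsf E\,C_n. \tag{7}$$

Add (6) and (7), and bound $\mathsf EN_n$ by (5). Then let $n\to\infty$, $K\to\infty$ and $\varepsilon\to0$, in this order. By (1),

$$\liminf\ \frac{\sqrt K\,\ell_K}{\sigma\Psi(b)}\ \ge\ \frac{J_B}{B+C}. \tag{8}$$

*Upper bound.* By Lemma 1(a), for each starting state there is an admissible policy for Definition 3 with expected cost at most $J_B+C$. These policies stop almost surely and have bounded deficits. We can therefore choose $n_0$, independent of $K$, with two properties. Each policy fails to stop within $n_0$ transitions with probability at most $\varepsilon$. Closing the books upon such a failure has expected charge at most $1$.

Now repeat the following cycle, which starts and ends with empty books.

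**Step 1:** Run the chosen policy for at most $n_0$ transitions, using for its decisions the surplus computed with target $\rho^*$. If it does not stop, close the books and end the cycle.

**Step 2:** Otherwise, keep the books open and use $\nu$ until the true surplus is at most zero or this step has lasted at least $(1-\varepsilon)K$. Then close the books.

For large $K$ the deadline is never reached. In Step 1, the two surpluses differ by at most $\delta n_0\max t=o(1)$. The charge in Step 2 is at most $\theta c^2$. Hence a cycle has expected cost at most $J_B+C$.

In Step 2, take $w_0=1$ and start the clock at zero. Initially $B-1\le X\le B+C$, so

$$\Omega_{\rm start}\ge\big((B-1)\gamma(1)-o(1)\big)\sqrt K/\sigma.$$

At the end, concavity gives $\Omega\le\gamma(w)X\sqrt K/\sigma+C'$. Either $X\le C$ and $w\le1$, or $w\le\varepsilon$. Since $X$ is a nonnegative supermartingale during Step 2, $\mathsf EX_{\rm end}\le B+C$. Therefore

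$$\mathsf E\,\Omega_{\rm end}\le\big(C\gamma(1)+(B+C)\gamma(\varepsilon)\big)\sqrt K/\sigma+C'.$$

By (4), the expected duration of Step 2 is at least

$$\big((B-C)\gamma(1)-(B+C)\gamma(\varepsilon)-o(1)\big)\sqrt K/\sigma.$$

Step 2 is reached with probability at least $1-\varepsilon$, and $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$. We conclude that

$$\limsup\ \frac{\sqrt K\,\ell_K}{\sigma\Psi(b)}\ \le\ \frac{J_B+C}{B-C}. \tag{9}$$

*Identification of the constant.* Apply (8) and (9) with $\delta=0$. For all large $B$ and $B'$,

$$\frac{J_B}{B+C}\le\frac{J_{B'}+C}{B'-C}.$$

Hence $J_B/B$ converges, and its limit satisfies

$$\frac{J_B}{B+C}\le\lambda\le\frac{J_B+C}{B-C}.$$

Together with Lemma 1(a) and (c), this proves (a). Letting $B\to\infty$ in (8) and (9) proves (b) for $b<\infty$.

*The case $b=\infty$.* Since $\Psi(b)/b\to1$ as $b\to\infty$, we must show that $\ell_K/\delta\to\lambda$. Inequalities (5) and (6) still hold. While coasting, $X\ge0$ and $\mathsf ED\le-\delta\bar t$, so (7) can be replaced by

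$$\delta\,\mathsf E\,T_n^{\rm c}\le(B+C)\,\mathsf EN_n.$$

This gives $\liminf\ell_K/\delta\ge J_B/(B+C)$, and hence $\liminf\ell_K/\delta\ge\lambda$.

For the converse, fix $b'>0$ and put $K'=(b'\sigma/\delta)^2$. Then $K'\to\infty$, and eventually $K'\le K$. A policy that meets deadline $K'$ also meets deadline $K$. The finite case therefore gives

$$\ell_K\le\ell_{K'}=(1+o(1))\,\lambda\delta\,\Psi(b')/b'.$$

Let $b'\to\infty$. □

**Independent rewards:** Suppose there is one action per state, and $p$, $r$ and $t$ do not depend on the current state. The increments $\xi=r-\rho^*t$ then form a random walk with mean zero, and $\sigma^2=\mathsf E\xi^2/\mathsf Et$. Let $H>0$ be the deficit at the first time this walk, started at zero, becomes negative.

**Theorem 3:** In this model, under A1 and A2,

$$\lambda=\theta\,\mathsf EH^2/\mathsf EH.$$

Closing at the first deficit attains $J_B$ up to a term bounded in $B$.

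**Proof:** Put $\kappa=\mathsf EH^2/\mathsf EH$. Let $Y_s$ be the deficit at the first negative value of the walk started at $s$, so that $Y_s=-s$ for $s<0$. Define

$$W(s)=\mathsf EY_s^2-\kappa\,(s+\mathsf EY_s).$$

Then $W(s)=s^2$ for $s<0$, and $W(0)=0$. For $s\ge0$ we have $Y_s\le c$, so $W(s)=-\kappa s+O(1)$.

We claim that $W(s)\le0$ for $s\ge0$. Write $s+Y_s=H_1+\dots+H_N$ as a sum of successive ladder heights. Since $Y_s\le H_N$, two applications of Wald's identity give

$$\mathsf EY_s^2\le\mathsf E\sum_{k\le N}H_k^2=\kappa\,\mathsf E\sum_{k\le N}H_k=\kappa\,(s+\mathsf EY_s).$$

Next, let $\psi(s)=\mathsf EW(s-H)-W(s)$. The strong Markov property for $s\ge0$, and direct calculation for $s<0$, give

$$\psi(s)=\mathsf EH^2+2\{-s\}_+\,\mathsf EH.$$

Let $H'\ge0$ be the first weak ascending ladder height. Denote the laws of $\xi$, $H'$ and $-H$ by $F$, $F_+$ and $F_-$. The Wiener–Hopf factorization [19, Section XII.3] states that $F=F_++F_--F_+*F_-$. All three laws have bounded support, so

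$$\mathsf EW(s+\xi)-W(s)=\psi(s)-\mathsf E\psi(s+H').$$

The right side is nonnegative because $\psi$ is nonincreasing. It is zero for $s\ge0$.

Now consider the accumulated cost plus $\theta W(s)$. Closing a deficit leaves this quantity unchanged, and closing a nonnegative surplus does not lower it. It is thus a submartingale under every admissible policy, and a martingale under the default policy. At the stopping time, $W=-\kappa B+O(1)$. Hence $J_B\ge\theta\kappa B-C$, and the default policy costs at most $\theta\kappa B+C$. □

## 5. NUMERICAL EXAMPLES

**The two-state MDP of [1].** We keep $\theta=0.15$ and move the target to $\rho^*=11.04$. The unique average-optimal policy is $(2,1)$. Its transition rows are $(0.9,0.1)$ and $(0.4,0.6)$, its reward rows are $(5,68)$ and $(7,12)$, and its stationary distribution is $(0.8,0.2)$. We find $h(1)-h(2)=2.6$ and $d=6.04$, and

$$\sigma^2=0.8\,(0.09)(60.4)^2+0.2\,(0.24)(2.4)^2=262.944.$$

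Table 1 compares three review regimes. Its first row comes from evaluating the four stationary policies, of which $(2,2)$ is best. The other rows follow from Theorems 1 and 2, using $\lambda\le\theta d$.

| Reviews | Optimal loss |
|---|---|
| After every transition | $3.83$ |
| Fixed calendar, $K\to\infty$ | tends to $19.72$ |
| Free closing, $K\to\infty$ | at most $(9.21+o(1))/\sqrt K$ |

Table 1: Optimal loss under three review regimes

A long fixed period multiplies the loss by about five. The same period used as a deadline makes the loss vanish.

**The two constants may need different actions.** Let $t\equiv1$, $\tau=0$, and let $N\ge2$ be an integer. There are two states, and the same two actions are available in each. The next state records which outcome occurred.

- The *coin* pays $-1$ or $1$ with equal probabilities. Its variance is $1$.
- The *lottery* pays $N^2$ with probability $1/(N^3+1)$, and $-1/N$ otherwise. Its variance is $N$.

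Both have mean zero. The ladder heights are $1$ and $1/N$, so Theorem 3 gives the price of each action used alone.

With both actions available, $\sigma=1$, and the lottery shows that $\lambda\le\theta/N$. Conversely, every deficit is a multiple of $1/N$, so its charge is at least $\theta/N$ times its size. By optional stopping, any admissible policy of finite expected cost closes deficits of expected total at least $B$. Hence $\lambda=\theta/N$.

| Actions allowed | $\sigma$ | $\lambda$ | $\lim\sqrt{8K/\pi}\ \ell_K(0)$ |
|---|---|---|---|
| Coin only | $1$ | $\theta$ | $\theta$ |
| Lottery only | $\sqrt N$ | $\theta/N$ | $\theta/\sqrt N$ |
| Both | $1$ | $\theta/N$ | $\theta/N$ |

Table 2: Asymptotic loss under free closing

The controller should play the lottery while building a cushion and toss the coin once it has one. This beats either action alone by a factor of at least $\sqrt N$. On a fixed calendar, by Theorem 1, the lottery adds nothing in the limit.

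## 6. CONCLUSIONS

Target semi-variance depends strongly on who sets the review dates. Under A1 and A2, with the target at the optimal average reward, a long fixed calendar turns it into half the variance. A controller who chooses the dates reduces the loss to order $K^{-1/2}$ without giving up more than that order in average reward. No policy does better, and the constant is $\lambda\sigma\sqrt{\pi/8}$. A manager who uses this criterion to measure risk should therefore fix the review dates along with the target.

We have not determined the free-closing loss for targets approaching $\rho^*$ from below, or for a fixed target above $\rho^*$. For general controlled chains, $\lambda$ is characterized through $J_B$, with error $O(1/B)$, but we have no closed form for it.

## APPENDIX A

**Lemma 2:** Let $f(x,w)$ be three times continuously differentiable on a product of intervals, with bounded derivatives of orders two and three. Let $u$ be a clock that advances by $t$ at each transition. For a constant $w_0$, define

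$$\Omega=Kf+\frac{g(i)}{2\sigma^2}f_{xx},\qquad\text{evaluated at }(x,w)=\Big(\frac{X}{\sigma\sqrt K},\ w_0-\frac uK\Big).$$

Suppose this point lies in the domain before and after a transition. Then, before any closing,

$$\mathsf E\,d\Omega=\bar t\,\big(\tfrac12f_{xx}-b_Kf_x-f_w\big)-\frac{\sqrt K}{\sigma}f_x\,\Delta+\frac{f_{xx}}{2\sigma^2}R+O(K^{-1/2}).$$

The error is uniform, given the bounds on the derivatives.

**Proof:** The point moves by $(D/(\sigma\sqrt K),\,-t/K)$, and $D$ and $t$ are bounded. By Taylor's formula, $Kf$ changes by

$$\frac{\sqrt K}{\sigma}f_xD+\frac{f_{xx}}{2\sigma^2}D^2-f_wt+O(K^{-1/2}).$$

The second term of $\Omega$ changes by $f_{xx}\,(g(j)-g(i))/(2\sigma^2)+O(K^{-1/2})$. Take expectations and use (2). □

**Lemma 3:** Fix $b\ge0$. Let $\zeta$ be the time at which a Brownian motion with unit variance and drift $-b$, started at $x\ge0$, first hits zero. Put $\Gamma(x,w)=\mathsf E\min(\zeta,w)$. Then:

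(a) $\Gamma\ge0$, $\Gamma(0,w)=0$ and $\frac12\Gamma_{xx}-b\Gamma_x-\Gamma_w=-1$.

(b) $\Gamma$ is nondecreasing and concave in $x$. For each $\varepsilon>0$, its derivatives of orders one to three are bounded on $[0,\infty)\times[\varepsilon,2]$.

(c) The function $\gamma(w)=\Gamma_x(0,w)$ is continuous and increasing, with $\gamma(0+)=0$ and $\gamma(1)=1/\Psi(b)$.

**Proof:** Part (a) is the backward equation with its boundary condition.

Let $\Phi$ be the standard normal distribution function. The classical first-passage formula gives

$$\Gamma_w=P(x,w):=\Pr(\zeta>w)=\Phi\Big(\frac{x-bw}{\sqrt w}\Big)-e^{2bx}\,\Phi\Big(\frac{-x-bw}{\sqrt w}\Big).$$

All derivatives of $P$ are bounded on $[0,\infty)\times[\varepsilon,2]$, and $0\le P_x(x,w)\le w^{-1/2}$. Hence $\Gamma_x=\int_0^wP_x(x,y)\,dy$ is nonnegative, continuous and bounded for $w\le2$. By (a),

$$\Gamma_{xx}=2\,(b\Gamma_x+P-1).$$

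This identity and $\Gamma_w=P$ bound the remaining derivatives.

Concavity is immediate from the same identity when $b=0$. For $b>0$ and $\eta>0$, the strong Markov property gives

$$\Gamma(x+\eta,w)-\Gamma(x,w)=\mathsf E[\Gamma(\eta,w-\zeta);\ \zeta<w]\le(1-P)\,\eta/b,$$

since the mean hitting time from $\eta$ is $\eta/b$. Thus $b\Gamma_x\le1-P$, and $\Gamma_{xx}\le0$.

Finally, $P_x(0,y)=2y^{-1/2}\,\mathsf E\{Z-b\sqrt y\}_+$. Integrating,

$$\gamma(w)=4\int_0^{\sqrt w}\mathsf E\{Z-bz\}_+\,dz.$$

At $w=1$ this equals $(1-2\,\mathsf E\{Z-b\}_+^2)/b$ for $b>0$, and $\sqrt{8/\pi}$ for $b=0$. □

## REFERENCES

[1] A. Gosavi. Target-sensitive control of Markov and semi-Markov processes. *International Journal of Control, Automation, and Systems*, vol. 9, 2011.

[2] J. Filar, L. Kallenberg, and H. Lee. Variance-penalized Markov decision processes. *Mathematics of Operations Research*, vol. 14, pp. 147–161, 1989.

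[3] R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, vol. 18, pp. 356–369, 1972.

[4] X. Ma, S. Ma, L. Xia, and Q. Zhao. Mean-semivariance policy optimization via risk-averse reinforcement learning. *Journal of Artificial Intelligence Research*, vol. 75, pp. 569–595, 2022.

[5] C. Baier, J. Piribauer, and M. Starke. Risk-averse optimization of total rewards in Markovian models using deviation measures. In *Proceedings of CONCUR*, 2024.

[6] Omega ratio optimization in Markov decision processes. arXiv:2612.16322, 2026.

[7] F. Cacciamani, R. Daluiso, M. Pinciroli, M. Trapletti, and E. Vittori. Time-inhomogeneous volatility aversion for financial applications of reinforcement learning. arXiv:2602.12030, 2026.

[8] K. Chatterjee, L. Doyen, M. Randour, and J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Information and Computation*, vol. 242, pp. 25–52, 2015.

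[9] S. Benartzi and R. Thaler. Myopic loss aversion and the equity premium puzzle. *Quarterly Journal of Economics*, vol. 110, pp. 73–92, 1995.

[10] W. Goetzmann, J. Ingersoll, M. Spiegel, and I. Welch. Portfolio performance manipulation and manipulation-proof performance measures. *Review of Financial Studies*, vol. 20, pp. 1503–1546, 2007.

[11] G. Constantinides. Capital market equilibrium with personal tax. *Econometrica*, vol. 51, pp. 611–636, 1983.

[12] P. Mandl. On the variance in controlled Markov chains. *Kybernetika*, vol. 7, pp. 1–12, 1971.

[13] S. Peng. *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, Berlin, 2019.

[14] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, Cambridge, 1984.

[15] D. Denisov and V. Wachtel. Random walks in cones. *Annals of Probability*, vol. 43, pp. 992–1044, 2015.

[16] A. Novikov and A. Shiryaev. On an effective solution of the optimal stopping problem for random walks. *Theory of Probability and Its Applications*, vol. 49, pp. 344–354, 2005.

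[17] D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Advances in Applied Probability*, vol. 11, pp. 701–719, 1979.

[18] M. L. Puterman. *Markov Decision Processes*. Wiley, New York, 1994.

[19] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, New York, 2nd edition, 1971.
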